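# A Short Convergence Proof for the Huang–Sun Non-Interior Continuation Algorithm for the $P_0$ or $P_*$-LCP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained analysis of the continuation algorithm of Huang and Sun for the linear complementarity problem (LCP). For a $P_0$ matrix we prove global convergence under their boundedness condition, and a global linear rate if their assumption on the corrector also holds. With their regularization exponent $p=3$, the smoothing parameter converges globally linearly and locally quadratically under a nonsingularity assumption, provided the neighborhood is wide enough. An example shows that this proviso cannot be dropped. For a $P_*$ matrix and $p=3$, it converges globally linearly and locally cubically if the boundedness condition holds and every accumulation point is strictly complementary. Both local results come from one exact formula for the Newton point.

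**Keywords** Linear complementarity problem, non-interior continuation algorithm, $P_*$ matrix, rate of convergence.

**Mathematics Subject Classification:** 90C33, 65K10

## 1 Introduction

For $M\in\Re^{n\times n}$ and $q\in\Re^n$, the problem LCP$(M,q)$ asks for $x,s\in\Re^n$ with
$$x\ge0,\qquad s=Mx+q\ge0,\qquad x^Ts=0.$$
We call $M$ a $P_0$ matrix if every $h\ne0$ has a component $h_i\neq0$ with $h_i(Mh)_i\ge0$. We call it a $P_*$ matrix if, for some $\kappa\ge0$,
$$h^TMh\ge-4\kappa\sum_i\max\{0,h_i(Mh)_i\}\qquad\forall h\in\Re^n.\tag{1.1}$$
Every $P_*$ matrix is a $P_0$ matrix.

Huang and Sun [5] brought three lines of work together in one algorithm. Global convergence by regularization comes from Zhao and Li [12, 13]. Global linear rates and the predictor-corrector framework come from Burke and Xu [1, 2]. Fast local convergence without nonsingularity was obtained for monotone problems by Tseng [10], Engelke and Kanzow [3], and Huang, Qi and Sun [4]. The analyses in [4, 5] are the closest to ours.

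The main result of [5] is the list of four convergence properties in its introduction. We prove them for the same algorithm, in the form below. Here $\mu_k$ is the smoothing parameter and $p$ is the regularization exponent. The rates in [5] are stated for $p=3$, and $p<3$ is left open.

- For a $P_0$ matrix and $p>0$, the algorithm converges globally under Condition 2.1 (Theorem 4.1).
- If moreover $p\ge1$ and Assumption 5.1 holds, it converges globally linearly (Theorem 5.2).
- For a $P_0$ matrix and $p\ge2$, nonsingularity at one accumulation point and the width condition (5.2) give global linear convergence and $\mu_{k+1}=O(\mu_k^2)$ (Theorem 5.4). The order stated in [5] is $2-t$ with $t\in(0,1)$.
- For a $P_*$ matrix and $p>2$, Condition 2.1 and strict complementarity of every accumulation point give global linear convergence and $\mu_{k+1}=O(\mu_k^{\min\{p,3\}})$ (Theorem 6.3). The order stated in [5] is $2$.

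Two hypotheses need comment. First, (5.2) is absent from [5, Theorem 5.5], but that theorem is false as printed (Example 7.1). The condition always holds once the constant $\sqrt{5n/2}$ in the initialization is corrected to $2\sqrt n$.

Second, the introduction of [5] defines strict complementarity as we do, at every accumulation point, whereas [5, Theorem 6.5] is worded with a single one. With a single such point we prove the local rate for all iterates near that point, but not for all large $k$. We have neither a proof nor a counterexample for that stronger wording. The argument indicated for it in [5] relies on [5, Corollary 6.1], which is false (Example 7.2).

The simplification comes from homogeneity. By Euler's identity, the linearization of the smoothing function is a linear form, so the Newton *point* satisfies an explicit equation. Under nonsingularity we substitute a solution into this equation. Under strict complementarity we apply a two-line inequality to it. This replaces the semismoothness theory, the error bound for the LCP, the long estimate of the Newton direction and the subsequent Taylor expansion in [5, Lemmas 5.3, 5.4, 6.1–6.4]. In both cases the global linear rate follows from the local rate. No result of [5] is used.

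Several ingredients are borrowed. The shift in the proof of Theorem 4.1 follows [5, 13], and the step length argument follows [1]. Lemma 6.1 is a standard estimate of Kojima, Megiddo, Noma and Yoshise [6]; see [7] for a sharp relative. The scaling with which we apply it is the usual one for interior point methods [8, 11]. Homogeneity is also a familiar tool for verifying semismoothness.

Sections 2 and 3 describe the reformulation and the algorithm. Section 4 treats global convergence, Sections 5 and 6 treat the rates, and Section 7 gives the two examples.

Norms are Euclidean. Products, quotients, powers, absolute values and minima of vectors are taken componentwise. The vector of ones is $e$, and $e_J$ is the indicator vector of an index set $J$. We write $w=(x,s)$ and $z=(\mu,w)$, and likewise with accents or superscripts.

## 2 The Reformulation and Its Linearization

Fix $p>0$ and $d\in\Re^n$. For $z$ with $\mu\ge0$, put
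$$g:=x-s-\mu^px,\qquad r:=\sqrt{g^2+4\mu^2e},\qquad u:=r-|g|,$$
$$\Psi(z):=x+s+\mu^px-r-\mu d=2\min\{x,s+\mu^px\}-u-\mu d,\tag{2.1}$$
$$G(z):=(\mu,\ s-Mx-q,\ \Psi(z)).$$
Then $G(z)=0$ exactly when $\mu=0$ and $w$ solves the LCP. From $u(r+|g|)=4\mu^2e$ we get
$$0\le u_i\le2\mu,\qquad u_i|g_i|\le2\mu^2.\tag{2.2}$$

**Condition 2.1** *Given $\hat t>0$, there is $\hat\mu\in(0,1]$ such that the pairs $(x,s)>0$ satisfying*
$$xs\le\mu e,\qquad |s-M(x+\mu d/2)-q-\mu^px|\le\mu\hat te$$
*for some $\mu\in(0,\hat\mu]$ form a bounded set.*

As in [5], the condition is applied to one value of $\hat t$, determined by the data and the parameters of the algorithm.

**Proposition 2.2** *Let $\mu>0$ and $L_z(z'):=\Psi(z)+\Psi'(z)(z'-z)$. Then*
$$rL_z(z')=(r-g)x'+(r+g)\big[s'+\mu^px'+p\mu^{p-1}(\mu'-\mu)x\big]-\mu'(4\mu e+rd).\tag{2.3}$$
*In particular,*
$$rL_z(0,w')=(r-g)x'+(r+g)\big[s'+\mu^p(x'-px)\big].\tag{2.4}$$
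*If $M$ is a $P_0$ matrix, then $G'(z)$ is nonsingular.*

**Proof.** We have $\Psi_i(z)=H(\mu,x_i,s_i+\mu^px_i)-\mu d_i$, where
$$H(\mu,\xi,\chi):=\xi+\chi-\sqrt{(\xi-\chi)^2+4\mu^2}.$$
Since $H$ is positively homogeneous of degree one, its linearization is the linear form given by its gradient, here $(-4\mu,\ r_i-g_i,\ r_i+g_i)/r_i$. The bracket in (2.3) is the linearization of $s+\mu^px$, so the chain rule gives (2.3).

A null vector of $G'(z)$ has the form $(0,h,Mh)$ with $(r-g)h+(r+g)(Mh+\mu^ph)=0$. As $r\pm g>0$, we get $h_i(Mh)_i<0$ whenever $h_i\ne0$. Hence $h=0$. □

## 3 The Algorithm

Choose $\delta_1,\delta_2,t,\sigma,\tau\in(0,1)$ with $\eta:=\sigma+\tau<1$, and $\gamma>0$. Define
$$\Upsilon(z):=\begin{cases}0&\text{if }\min_i|g_i|\le\gamma\mu^t,\\ u&\text{if }\min_i|g_i|>\gamma\mu^t\text{ and }\|u\|<\tau\sqrt n\,\mu,\\ \tau\mu e&\text{otherwise.}\end{cases}$$
Thus $\|\Upsilon(z)\|\le\min\{\|u\|,\tau\sqrt n\,\mu\}$. The following is Algorithm 3.1 of [5], with its tests written as membership in a set $\mathcal N$.

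**Algorithm 3.1**

**Step 0 (Initialization).** Choose $\mu_0\in(0,1]$ and $x^0$, and set $s^0:=Mx^0+q$ and $k:=0$. Choose $\beta>1+\sqrt{5n/2}+\|d\|$ with $\|G(z^0)\|\le\beta\mu_0$. Put
$$b:=\sqrt{\beta^2-1},\qquad\mathcal N:=\{z:\ 0<\mu\le1,\ s=Mx+q,\ \|\Psi(z)\|\le b\mu\}.$$

**Step 1 (Predictor).** Set $\hat z^k:=z^k$. If $\|G(z^k)\|>1$, go to Step 2. Otherwise compute $\bar z^k=(0,\bar w^k)$ from
$$G'(z^k)(\bar z^k-z^k)=-G(z^k)+(0,0,\Upsilon(z^k)).\tag{3.1}$$
Stop if $\bar w^k$ solves the LCP. If $(\mu_k,\bar w^k)\in\mathcal N$, reset $\hat z^k:=(\delta_2^j\mu_k,\bar w^k)$, where $j\ge0$ is the least integer with $(\delta_2^{j+1}\mu_k,\bar w^k)\notin\mathcal N$.

**Step 2 (Corrector).** Solve
$$G'(\hat z^k)\Delta\hat z^k=-G(\hat z^k)+(\eta\hat\mu_k,0,\Upsilon(\hat z^k)).\tag{3.2}$$
Set $z^{k+1}:=\hat z^k+\theta_k\Delta\hat z^k$, where $\theta_k$ is the largest of $1,\delta_1,\delta_1^2,\dots$ for which this point lies in $\mathcal N$. Increase $k$ and go to Step 1.

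Note that $b>\sqrt{5n/2}+\|d\|$, and that $\|G(z)\|\le\beta\mu$ on $\mathcal N$. *Global linear convergence* means $\sup_k\mu_{k+1}/\mu_k<1$. Let
$$R_k(\theta):=\Psi(\hat z^k+\theta\Delta\hat z^k)-\Psi(\hat z^k)-\theta\Psi'(\hat z^k)\Delta\hat z^k.$$

**Lemma 3.2** *Let $M$ be a $P_0$ matrix. The algorithm is well defined, $z^k,\hat z^k\in\mathcal N$, and*
$$\eta\hat\mu_k\le\mu_{k+1}=[1-(1-\eta)\theta_k]\hat\mu_k<\hat\mu_k\le\mu_k.\tag{3.3}$$
*It converges globally linearly if, for some $C>0$,*
$$\|R_k(\theta)\|\le C\hat\mu_k\theta^2\qquad\text{for all }k\text{ and all }\theta\in[0,1].\tag{3.4}$$

**Proof.** Clearly $z^0\in\mathcal N$. Suppose $z^k\in\mathcal N$. Both linear systems are solvable by Proposition 2.2, and both steps preserve $s=Mx+q$. If $\bar w^k$ is not a solution, then $\Psi(0,\bar w^k)\ne0$, so $j$ is finite.

The first coordinate of $\hat z^k+\theta\Delta\hat z^k$ is $(1-\theta+\tau\theta+\sigma\theta)\hat\mu_k$. By (3.2) and $\sqrt n<b$,
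$$\|\Psi(\hat z^k+\theta\Delta\hat z^k)\|\le(1-\theta+\tau\theta)b\hat\mu_k+\|R_k(\theta)\|.$$
So $\theta$ is accepted whenever $\|R_k(\theta)\|\le\sigma b\hat\mu_k\theta$, which holds for small $\theta$ by differentiability. This proves the first assertion. Under (3.4) it gives $\theta_k\ge\min\{1,\delta_1\sigma b/C\}$, and (3.3) yields the linear rate. □

The algorithm stops only at a solution, so the theorems below concern infinite runs.

## 4 Global Convergence

**Theorem 4.1** *Let $M$ be a $P_0$ matrix and $p>0$. Then $\mu_k\to0$, and every accumulation point of $\{w^k\}$ solves the LCP. Under Condition 2.1, the sequences $\{z^k\}$ and $\{\hat z^k\}$ are bounded.*

**Proof.** Suppose that $\mu_k\ge\varepsilon>0$ for all $k$. Then every $\hat z^k$ lies in the closed set $K:=\{z\in\mathcal N:\mu\ge\varepsilon\}$.

This set is bounded. Otherwise it contains a sequence with $\|x\|\to\infty$, $x/\|x\|\to h\ne0$ and $\mu\to\nu>0$. Dividing (2.1) by $\|x\|$ and using (2.2) gives $\min\{h,Mh+\nu^ph\}=0$. Hence $h_i(Mh)_i=-\nu^ph_i^2$ for all $i$, contradicting the $P_0$ property.

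It follows that $(G')^{-1}$ is bounded on $K$, so the directions $\Delta\hat z^k$ are bounded. The segments $[\hat z^k,\hat z^k+\Delta\hat z^k]$ therefore lie in a compact subset of $\{\mu\ge\eta\varepsilon\}$, where $\Psi''$ is bounded. Thus (3.4) holds, and Lemma 3.2 contradicts $\mu_k\ge\varepsilon$. So $\mu_k\to0$ and $G(z^k)\to0$. By continuity, accumulation points are solutions.

For $z\in\mathcal N$ let $c:=(\Psi(z)+\mu d)/2$, so that $\|c\|\le(b+\|d\|)\mu/2$. The shifted vectors
$$\tilde x:=x-c=\frac{r+g}2,\qquad\tilde s:=s+\mu^px-c=\frac{r-g}2$$
are positive and satisfy
$$\tilde x\tilde s=\mu^2e\le\mu e,\qquad \tilde s-M(\tilde x+\mu d/2)-q-\mu^p\tilde x=\tfrac12M\Psi(z)-(1-\mu^p)c.$$
Condition 2.1 with $\hat t=(b\|M\|+b+\|d\|)/2$ bounds $\tilde x$, and hence $z$, uniformly over all $z\in\mathcal N$ with $\mu$ small. This covers all but finitely many $z^k$ and $\hat z^k$. □

## 5 Rates of Convergence for the $P_0$-LCP

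**Assumption 5.1** *There is a constant $C$ with $\|\Delta\hat z^k\|\le C\hat\mu_k$ for all $k$.*

**Theorem 5.2** *Let $M$ be a $P_0$ matrix and $p\ge1$. Under Condition 2.1 and Assumption 5.1, the algorithm converges globally linearly.*

**Proof.** The segments $[\hat z^k,\hat z^k+\Delta\hat z^k]$ lie in a bounded set, and $\mu\ge\eta\hat\mu_k$ on the $k$th one. On bounded sets, both $H$ and $\mu^px$ have first derivatives $O(1)$ and second derivatives $O(1/\mu)$. Hence $\Psi''=O(1/\hat\mu_k)$ on the $k$th segment, and
$$R_k(\theta)=O(\theta^2\|\Delta\hat z^k\|^2/\hat\mu_k)=O(\hat\mu_k\theta^2).$$
Now apply Lemma 3.2. □

For the local analysis, fix a solution $w^*$ and put
$$z^*:=(0,w^*),\qquad J:=\{i:x_i^*=s_i^*=0\}.$$
Let $y=y(w)$ collect those of the $2n$ coordinates of $w$ that vanish at $w^*$.

We consider one iteration from a point $z\in\mathcal N$, producing $\bar w$ and, unless it stops, $\hat z$ and the next iterate $z^+$. *Locally* means for all such $z$ close enough to $z^*$. Constants in $O(\cdot)$ depend only on the data, the parameters and $w^*$. Locally $\|G(z)\|\le1$, so $\bar w$ is computed.

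Let $p\ge2$, and consider any $z$ near $z^*$ with $\mu>0$. If $i\notin J$, then $|g_i|$ is bounded away from zero, so $u_i=O(\mu^2)$ by (2.2). Then (2.1) gives $\Psi_i=2y_i-\mu d_i+O(\mu^2)$, where $y_i$ is whichever of $x_i,s_i$ vanishes at $w^*$. If $i\in J$, then $x_i$, $s_i$ and $r_i-2\mu$ are all $O(\|y\|)$. Therefore
$$\Psi(z)=-\mu(d+2e_J)+O(\|y(w)\|+\mu^2).\tag{5.1}$$
The width that $\mathcal N$ needs is thus
$$b>\|d+2e_J\|.\tag{5.2}$$
Step 0 guarantees (5.2) when $|J|\le5n/8$, and in particular when $J=\emptyset$. The choice $\beta>1+2\sqrt n+\|d\|$ guarantees it for every $J$.

**Lemma 5.3** *Let $M$ be a $P_0$ matrix and $p\ge2$. Suppose that locally $\bar w-w=O(\mu^\alpha)$ and $y(\bar w)=O(\mu^m)$, where $0<\alpha\le1$ and $m\ge2$.*

*(i) If (5.2) holds, then locally $\mu^+<\hat\mu=O(\mu^m)$.*

*(ii) If, in addition, $z^*$ is an accumulation point of $\{z^k\}$ and $\|\Delta\hat z^k\|/\mu_k$ is bounded for $z^k$ near $z^*$, then $z^k\to z^*$.*

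*(iii) If $b<\|d+2e_J\|$, then locally $\mu^+\ge\eta\mu$.*

**Proof.** For $0<\nu\le\mu$, (5.1) gives
$$\Psi(\nu,\bar w)/\nu=-(d+2e_J)+O(\mu^m/\nu+\mu).$$
Under (5.2) there is therefore a constant $C$ such that locally $(\nu,\bar w)\in\mathcal N$ for all $\nu$ in the nonempty interval $[C\mu^m,\mu]$. So the predictor is accepted and $\delta_2\hat\mu<C\mu^m$, which proves (i). In case (iii), the choice $\nu=\mu$ shows that the predictor is rejected, and (3.3) applies.

For (ii), choose $\varepsilon,C'>0$ such that $\|z^k-z^*\|<\varepsilon$ implies $\|z^{k+1}-z^k\|\le C'\mu_k^\alpha$ and $\mu_{k+1}^\alpha\le\mu_k^\alpha/2$. Then $V_k:=\|z^k-z^*\|+2C'\mu_k^\alpha$ is nonincreasing once it is below $\varepsilon$. Since $\liminf V_k=0$, we get $V_k\to0$. □

Call $z^*$ *regular* if every limit of $G'(z)$, as $z\to z^*$ with $\mu>0$, is nonsingular. These limits belong to the B-subdifferential $\partial_BG(z^*)$ of [9]. Regularity thus follows from the assumption in [5] that all members of $\partial_BG(z^*)$ are nonsingular.

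**Theorem 5.4** *Let $M$ be a $P_0$ matrix, let $p\ge2$, and let $z^*$ be a regular accumulation point of $\{z^k\}$. If (5.2) holds, then $z^k\to z^*$, the algorithm converges globally linearly, and $\mu_{k+1}=O(\mu_k^2)$. If $b<\|d+2e_J\|$, then $\mu_{k+1}\ge\eta\mu_k$ for infinitely many $k$.*

**Proof.** Since $G'$ is bounded near $z^*$, regularity and compactness give $G'(z)^{-1}=O(1)$ locally. By (3.1) and (3.2), $\bar z-z=O(\mu)$ and $\Delta\hat z=O(\hat\mu)$.

Put $w'=w^*$ in (2.4). If $x_i^*>0$, then $(r_i-g_i)/r_i=u_i/r_i=O(\mu^2)$. If $s_i^*>0$, the same bound holds for $(r_i+g_i)/r_i$. Since always $0<r+g<2r$, we get $L_z(z^*)=O(\mu^2)$. Now (3.1) can be written as
$$G'(z)(\bar z-z^*)=(0,\ 0,\ \Upsilon(z)-L_z(z^*)).$$
Hence $\bar w-w^*=O(\|\Upsilon(z)\|+\mu^2)$, and in particular $w-w^*=O(\mu)$.

If there is an $i\in J$, then $g_i=O(\mu)$, so locally $|g_i|\le\gamma\mu^t$ and $\Upsilon(z)=0$. If $J=\emptyset$, then $\|\Upsilon(z)\|\le\|u\|=O(\mu^2)$. In both cases $\bar w-w^*=O(\mu^2)$, and Lemma 5.3 applies with $\alpha=1$ and $m=2$.

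Finally, under (5.2) the ratios $\mu_{k+1}/\mu_k$ are all below one and tend to zero. Their supremum is therefore below one. □

## 6 Rates of Convergence for the $P_*$-LCP

A solution $w^*$ is *strictly complementary* if $x^*+s^*>0$, that is, if $J=\emptyset$. The $P_*$ property enters through the following inequality.

**Lemma 6.1** *Let $M$ satisfy (1.1), and let $a,c,h\in\Re^n$ satisfy $a_ic_i=h_i(Mh)_i$ for all $i$. Then*
$$\|a\|^2+\|c\|^2\le(1+2\kappa)\|a+c\|^2.$$

**Proof.** Since $4a_ic_i\le(a_i+c_i)^2$, (1.1) gives $-a^Tc\le\kappa\|a+c\|^2$. Insert this in $\|a\|^2+\|c\|^2=\|a+c\|^2-2a^Tc$. □

**Lemma 6.2** *Let $M$ be a $P_*$ matrix, $p>2$ and $m:=\min\{p,3\}$. If $w^*$ is a strictly complementary solution, then locally*
$$\bar w-w=O(\mu^{m-2}),\qquad y(\bar w)=O(\mu^m).$$

**Proof.** Write $(v_i,y_i):=(x_i,s_i)$ if $x_i^*>0$, and $(v_i,y_i):=(s_i,x_i)$ otherwise. Locally $g_i$ has the sign of $x_i^*-s_i^*$ and is bounded away from zero. So $u=O(\mu^2)$ and $\Upsilon(z)=u$. Since $z\in\mathcal N$ and $\Psi(z)=2y-\mu d+O(\mu^2)$, we have $y=O(\mu)$. Hence $r=|g|+u=v+O(\mu)$.

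By (2.4), the predictor equation $L_z(\bar z)=u$ reads
$$u\bar v+(r+|g|)\bar y+\mu^p(r+g)(\bar x-px)=ru.$$
Dividing by $r+|g|$ gives
$$\bar y+\omega(\bar v-r)=O\big(\mu^p(1+\|\bar x\|)\big),\qquad\omega:=\frac u{r+|g|}=\frac{4\mu^2e}{(r+|g|)^2}.\tag{6.1}$$
Each $\omega_i$ lies between two positive constant multiples of $\mu^2$.

Let $w^\circ$ be the point nearest to $w$ in the affine space $\{s=Mx+q,\ y=0\}$, which contains $w^*$. The distance to the solution space of a consistent system of linear equations is at most a constant times the residual. So $w-w^\circ=O(\mu)$, and $r-v^\circ=O(\mu)$. Put
$$h:=\bar x-x^\circ,\qquad a:=\omega^{1/2}(\bar v-v^\circ),\qquad c:=\omega^{-1/2}\bar y,\qquad E:=\|\bar w-w^\circ\|.$$
Since $y^\circ=0$ and $\bar s-s^\circ=Mh$, we have $a_ic_i=h_i(Mh)_i$. By (6.1),
$$a+c=\omega^{1/2}(r-v^\circ)+O\big(\mu^{p-1}(1+E)\big)=O\big(\mu^{m-1}(1+E)\big).$$
Lemma 6.1 gives the same bound for $a$ and $c$ separately. Thus
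$$E\le\|\bar v-v^\circ\|+\mu^{-2}\|\bar y\|=O\big(\mu^{m-2}(1+E)\big).$$
As $m>2$, this forces $E=O(\mu^{m-2})$, and then $\bar y=O(\mu^m)$. Finally, $\|\bar w-w\|\le E+O(\mu)=O(\mu^{m-2})$. □

**Theorem 6.3** *Let $M$ be a $P_*$ matrix, $p>2$ and $m:=\min\{p,3\}$.*

*(i) If $w^*$ is a strictly complementary solution, then $\mu_{k+1}=O(\mu_k^m)$ for all $k$ with $z^k$ close enough to $z^*$.*

*(ii) If Condition 2.1 holds and every accumulation point of $\{w^k\}$ is strictly complementary, then the algorithm converges globally linearly, and $\mu_{k+1}=O(\mu_k^m)$ for all $k$. In particular, $\mu_{k+1}=O(\mu_k^2)$.*

**Proof.** Since $J=\emptyset$, (5.2) holds, and (i) follows from Lemmas 6.2 and 5.3(i).

For (ii), suppose that $\mu_{k+1}/\mu_k^m\to\infty$ along a subsequence. By Theorem 4.1, a further subsequence of $\{z^k\}$ converges to a point $(0,w^*)$, where $w^*$ is a solution. It is strictly complementary by hypothesis, which contradicts (i). Global linear convergence follows as in Theorem 5.4. □

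**Remark 6.4** A single strictly complementary accumulation point $z^*$ gives $z^k\to z^*$, and hence the conclusions of (ii), in either of two situations.

(a) The ratio $\|\Delta\hat z^k\|/\hat\mu_k$ is bounded for $z^k$ near $z^*$, as under Assumption 5.1. Then Lemma 5.3(ii) applies. This covers every run for which the conclusion of [5, Corollary 6.1] is true.

(b) The algorithm is modified to set $z^{k+1}:=\hat z^k$ whenever $\hat\mu_k<\mu_k$. Such iterations have $\mu_{k+1}\le\delta_2\mu_k$, so Theorem 4.1 is unaffected. By Lemma 5.3(i), every iteration near $z^*$ is of this kind, and the proof of Lemma 5.3(ii) applies with $\Delta\hat z^k=0$.

## 7 Final Remarks

Two examples justify the comments on hypotheses in Section 1. The proofs above do not depend on them.

In both, $p=3$, $d=0$, and $M$ is positive semidefinite with $Mx\ge x$ for $x\ge0$. Condition 2.1 holds because its inequalities give $s_i\ge x_i-C$ and $x_is_i\le1$ for a constant $C$. This bounds $x$, and then $s$.

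**Example 7.1** (Condition (5.2) cannot be omitted.) Take $n=40$, $M=I$, $q=0$, $\mu_0=1$ and $x^0=e$. Then $\|G(z^0)\|<5$, so $\beta=12$ is admissible. It is the value suggested in [5, Remark 3.2].

The only solution is $w^*=0$. Every member of $\partial_BG(0)$ is nonsingular, because the entries for $x_i$ and $s_i$ in the row of $\Psi_i$ sum to $2$. However,
$$b=\sqrt{143}<\sqrt{160}=\|2e_J\|.$$

The run is infinite. Indeed, $\bar w=0$ and (2.4) would give $-3\mu^3(r+g)x=r\Upsilon(z)\ge0$. Then $x\le0$ and $\Psi(z)\le-2\mu e$, which is impossible in $\mathcal N$.

By Theorems 4.1 and 5.4, $z^k\to0$ but $\mu_k$ does not converge superlinearly, contrary to [5, Theorem 5.5]. The cause is inequality (2.12) of [5], which fails at $x=s=0$.

**Example 7.2** (Strict complementarity does not give $\Delta\hat z^k=O(\hat\mu_k)$.) Take $n=2$, $M=ee^T$, $q=-2e$, $\eta=1/4$ and $\beta=4$. Consider the strictly complementary solution $w^*=(e,0)$.

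Let $z'$ be the result of a full corrector step from a point $z\in\mathcal N$ near $z^*$. Using (2.3) in the derivation of (6.1) gives
$$s'+\omega\big(x'-r-\tfrac14(r+g)\big)=O\big(\mu^3(1+\|x'\|)\big).$$
Here $r$ and $g$ equal $x+O(\mu)$, and $\mu^2e/\omega=x^2+O(\mu)$. Writing $s'=\lambda\mu^2e$, we obtain
$$x'+\lambda x^2=\tfrac32x+O\big(\mu(1+\|x'\|+|\lambda|)\big),\qquad e^Tx'=2+\lambda\mu^2.$$
The left sides define a linear map of $(x',\lambda)$ with bounded inverse for $x$ near $e$. Since $e^Tx=2+O(\mu)$, it follows that $\lambda=\|x\|^{-2}+O(\mu)$. Therefore
$$s'=O(\mu^2),\qquad x_1'-x_2'=\big(\tfrac32-2\|x\|^{-2}\big)(x_1-x_2)+O(\mu).\tag{7.1}$$
The factor $\frac32-2\|x\|^{-2}$ tends to $\frac12$ as $x\to e$. By (5.1), the full step is accepted.

Start from $x^0=(1+\varepsilon/2,\,1-\varepsilon/2)$ and $\mu_0=\varepsilon^2$ with $\varepsilon>0$ small, and let $h_k:=x_1^k-x_2^k$. Locally the predictor moves $w^k$ by $O(\mu_k)$ and gives $\hat\mu_k=O(\mu_k^3)$. Induction with (7.1) then shows that
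$$0<\mu_k\le h_k^2,\qquad s^k=O(\mu_k^2),\qquad h_k/3\le h_{k+1}\le2h_k/3.$$
These bounds keep $z^k$ within $O(h_k)$ of $z^*$.

The run does not stop. If $\bar w$ were a solution, then $\bar s=0$ because $\bar x>0$, and (2.4) would give $\bar x-r=\mu^3(3x-\bar x)/\omega\ge\mu e$. But $e^T\bar x=2$, while $s=O(\mu^2)$ gives $e^Tr=2+O(\mu^2)$, a contradiction.

Thus $z^k\to z^*$, and
$$\sqrt2\,\|\Delta\hat z^k\|\ge h_k/3-O(h_k^2),\qquad\|G(\hat z^k)\|\le\beta\hat\mu_k\le\beta h_k^2.$$
So the estimate $\|\Delta\hat z^k\|=O(\|G(\hat z^k)\|)$ of [5, Corollary 6.1] fails, and so does Assumption 5.1. Theorem 6.3(ii) still applies to this run, since its proof uses no bound on the corrector.
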